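# Forcing Geometry with Approximate Barcodes: A Lower Bound on Dimension Reduction for Distance Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Sheehy showed that a random projection of $n$ points into $O(\log n/\varepsilon^2)$ dimensions preserves the persistent homology of their distance function up to a factor $1+\varepsilon$. We prove that this dimension is optimal for $n^{-1/9}\le\varepsilon\le\varepsilon_0$, where $\varepsilon_0>0$ is an absolute constant. The lower bound applies to every finite unweighted set with approximately the right barcodes in degrees 0 and 1, with no assumption on how the set was obtained. It follows from a stable inverse theorem: the inner products of any $m$ vectors in the unit ball can be encoded in a set of $O(m^4)$ points so that every set with approximately the same two barcodes reproduces them, up to $O(\varepsilon)$, among its own distances. The lower bound extends to weighted $k$th nearest neighbor distances, with $n/k$ in place of $n$, provided the number of points does not increase.

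## 1 Introduction

Does it take fewer dimensions to preserve the topology of a point set than to preserve its geometry? For $n$ points, the Johnson–Lindenstrauss Lemma [10] preserves all distances up to a factor $1+\varepsilon$ in $O(\log n/\varepsilon^2)$ dimensions. Sheehy [14] proved that this many dimensions also preserve the persistent homology of the distance function, and of weighted $k$th nearest neighbor distances. Related results were obtained by Kerber and Raghvendra [11], Lotz [13], and Arya et al. [3].

There is reason to hope for a smaller dimension. A barcode does not say which points produced which bar, and very different sets can share a barcode [15]. The barcode in degree 0 can always be reproduced on a line. So a method that aims only at the barcode is free to distort distances, and lower bounds for metric embeddings do not directly apply to it.

We show that this freedom does not help once degree 1 is included. For $n^{-1/9}\le\varepsilon\le\varepsilon_0$, there is a set $P$ of at most $n$ points with the following property: if the barcodes of a finite unweighted set $Q\subset\mathbb R^d$ in degrees 0 and 1 are $(1+\varepsilon)$-approximations to those of $P$, then $d=\Omega(\log n/\varepsilon^2)$ (Theorem 11). For $k$th nearest neighbor distances the same holds with $n/k$ in place of $n$, for all weighted $Q$ with $|Q|\le|P|$ (Theorem 12). Thus, for each fixed $k$ and in this range of $\varepsilon$, no map improves Sheehy's dimension by more than a constant factor, even if it is nonlinear and changes the weights.

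The main step shows that an approximate barcode can force an arbitrary pattern of distances (Theorem 9). Given $x_1,\dots,x_m$ in the unit ball and a small $\varepsilon$, we construct $O(m^4)$ points such that every $Q$ as above contains points $q_1,\dots,q_m$ with
$$\|q_i-q_j\|^2=3-\frac{1+x_i^\top x_j}{4000}+O(\varepsilon)\qquad(i\ne j).$$
A single scale of the barcode holds too little information for this. We therefore arrange the points in layers at geometrically increasing scales. The degree 1 bars force each layer of $Q$ to copy a colored graph from the preceding layer. Each scale then reveals a few edge counts, and together these counts determine the distances in the first layer. Errors do not accumulate, because the colors are discrete.

The result connects two bodies of work. One concerns lower bounds for embeddings. Alon [1] proved a bound for the regular simplex that is within a factor $\log(1/\varepsilon)$ of the Johnson–Lindenstrauss dimension. Larsen and Nelson [12] removed this factor by an encoding argument, Alon and Klartag [2] extended the range of $\varepsilon$, and Jain [9] proved the matching upper bound for very small $\varepsilon$. Preserving distances preserves barcodes, so in its range Theorem 11 strengthens the Larsen–Nelson theorem. Our final counting step is the one from [2, 12]. The new part is the passage from barcodes to distances. Lower bounds on the *size* of approximate filtrations, such as [6], concern a different resource.

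The other body of work concerns inverse problems in persistence. Beers et al. [4] give rigidity conditions under which an exact barcode determines a generic point set in a given dimension, locally in the Čech case. Solomon, Wagner, and Bendich [16] obtain a stable inverse from the barcodes of many labeled subsets. Theorem 9 applies only to specially built sets, but it uses just the approximate barcodes of the whole set, and its constants do not depend on the dimension or the number of points.

## 2 Background

**Distance Functions.** For a finite Euclidean set $P$, let $\mathrm d_P(x)=\min_{p\in P}\|x-p\|$. If the points have weights $w(p)\ge0$, let $\mathrm d_P^k(x)$ be the $k$th smallest of the numbers $\sqrt{\|x-p\|^2+w(p)^2}$. Until Theorem 12, all sets are unweighted and $k=1$. Homology has coefficients in any fixed field.

**Minimum Enclosing Balls.** The radius of the minimum enclosing ball of $S=\{p_1,\dots,p_r\}$ satisfies the standard dual formula
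$$\mathrm{rad}(S)^2=\max_\lambda\sum_{i<j}\lambda_i\lambda_j\|p_i-p_j\|^2,\tag{1}$$
where $\lambda$ ranges over probability vectors. We call $4\,\mathrm{rad}(S)^2$ the *time* of $S$. The time of an edge is its squared length.

Let $R(x,y,w)$ be the time that (1) assigns to a triangle with squared sides $x,y,w$. It is symmetric, homogeneous, and nondecreasing in each variable. When each variable is less than the sum of the other two,
$$R(x,y,w)=\frac{4xy}{2(x+y)-w-(x-y)^2/w}.\tag{2}$$
In particular, $R(x,x,w)=4x^2/(4x-w)\le x+w/2$ for $w\le2x$.

**Čech Filtrations.** Let $\mathcal C_v(P)$ be the complex of subsets of $P$ with time at most $v$. This filtration has the same barcodes as the sublevel filtration of $\mathrm d_P$, after the change of parameter $v=4\alpha^2$ [5]. We write $\beta_0^P(v)$ for the number of components of $\mathcal C_v(P)$. We write $\beta_1^P(a,b)$ for the rank of $H_1(\mathcal C_a(P))\to H_1(\mathcal C_b(P))$, which counts the degree 1 bars born by time $a$ and alive at time $b$.

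**Approximate Persistent Homology.** One barcode is a *$c$-approximation* to another if there is a partial matching between them such that, in the radius parameter, matched endpoints agree up to a factor $c$ and every bar with death-to-birth ratio above $c^2$ is matched. The definition in [14] has $c$ in place of $c^2$. It is more demanding, so our lower bounds cover it as well.

We say that $Q$ is *$\varepsilon$-close* to $P$ if its barcodes in degrees 0 and 1 are $(1+\varepsilon)$-approximations to those of $P$. The two sets may lie in different Euclidean spaces. Put $\kappa=(1+\varepsilon)^2$. Each point gives one degree 0 bar born at 0, and all of these bars must be matched. Hence
$$|Q|=|P|,\qquad \beta_0^Q(v/\kappa)\ge\beta_0^P(v),\qquad \beta_1^Q(\kappa a,b/\kappa)\ge\beta_1^P(a,b)\quad\text{for }b\ge\kappa^2a.\tag{3}$$
The same holds with $P$ and $Q$ exchanged.

**Sketches.** Let $f(m,d,\varepsilon)$ be the least number of bits that suffices to encode any $m$ points in the unit ball of $\mathbb R^d$ so that their squared distances and inner products can be recovered with additive error $\varepsilon$.

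**Theorem 1** (Alon and Klartag [2, Theorem 1.1])**.** *Let $m^{-0.49}\le\varepsilon\le0.1$. If $\log m/\varepsilon^2\le d\le m$, then $f(m,d,\varepsilon)=\Theta(m\log m/\varepsilon^2)$. If $\log m\le d\le\log m/\varepsilon^2$, then*
$$f(m,d,\varepsilon)=\Theta\Big(md\log\Big(2+\frac{\log m}{\varepsilon^2d}\Big)\Big).$$

**Three Observations.** The following facts show how far known results go.

- Degree 0 alone gives no lower bound. Place points on a line, with gaps equal to the edge lengths of a minimum spanning tree of $P$.
- A set that is $\varepsilon$-close to a regular simplex is equilateral up to a factor $1+O(\varepsilon)$, by the counting in the base case of Theorem 6 below. Alon's theorem [1] then gives $d=\Omega(\min\{n,\log n/(\varepsilon^2\log(1/\varepsilon))\})$. This is the best bound that we know how to extract from earlier work.
- The simplex cannot give our theorem. In the standard Reed–Solomon construction, the graphs of the polynomials of degree less than 10 over $\mathbb F_q$ give $q^{10}$ indicator vectors in $\mathbb R^{q^2}$ with squared distances in $[2q-18,2q]$. By (1), a rescaling of this set is $\varepsilon$-close to the simplex for $\varepsilon=10/q$ and large $q$. Its dimension is only $O(1/\varepsilon^2)$.

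## 3 The Main Results

Section 3.1 defines layered sets called towers and computes their barcodes. Section 3.2 shows that a set with nearly the barcodes of an exact tower is itself a tower, with the same relations between consecutive layers. Section 3.3 uses these relations to encode a configuration, and Section 3.4 derives the lower bounds.

We fix a large absolute constant $\Lambda\ge10^4$. Throughout, $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is sufficiently small in terms of $\Lambda$. Implied constants depend only on $\Lambda$.

### 3.1 Towers and Their Barcodes

*Stage $t$* is the time interval $[\Lambda^t,\Lambda^{t+1}]$. For $t\ge1$, we call the time $2\Lambda^t+h\Lambda^{t-1}$ *level $h$* of stage $t$. Multiplying a time by $\kappa^{\pm1}$ changes a bounded level by $O(\varepsilon)$. A triangle with two edges at levels $A,B$ and a third edge of squared length $D\Lambda^{t-1}$ has level
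$$F(A,B,D)=\Lambda\big(R(2+A/\Lambda,\,2+B/\Lambda,\,D/\Lambda)-2\big).$$
This function is nondecreasing in each variable.

**Lemma 2.** *If $\Lambda$ is large enough, then the following hold for all $D\in[2.99,3.01]$.*

(a) $F(0.04,0.04,2.1)<0.6$.

(b) *For $A,B\in[-0.01,0.04]$, we have $0.7<F(A,B,D)<0.8$ and $\partial F/\partial D\ge1/5$.*

(c) *For $B\in[0,0.9]$, we have $F(-0.01,B,1.99)>B+0.1$.*

(d) $F(0.001,0.031,3.01)<F(0.029,0.029,2.99)$.

(e) $R(2+0.001/\Lambda,\,2+0.031/\Lambda,\,D)<R(2+0.029/\Lambda,\,2+0.029/\Lambda,\,D)$.

(f) *For $|x-2|,|y-2|\le1/\Lambda$, we have $\partial R(x,y,D)/\partial y\ge1/4$.*

*Proof.* On $[-0.01,1]^2\times[1.99,3.01]$, formula (2) shows that as $\Lambda\to\infty$, the function $F$ converges uniformly, with its first derivatives, to
$$\frac{A+B}2+\frac D4+\frac{(A-B)^2}{4D}=B+\frac{(D+A-B)^2}{4D}.$$
For this limit, the value in (a) is $0.565$. The values in (b) lie in $[0.7375,0.7925]$, and the derivative exceeds $0.24$. The value in (c) exceeds $B+0.14$. In (d), the left side is below $0.769$ and the right side is above $0.776$.

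At $(2,2,D)$, both $\partial R/\partial x$ and $\partial R/\partial y$ equal $(32-8D)/(8-D)^2>0.3$. This gives (f) by continuity and (e) by a first-order expansion. □

Let a finite Euclidean set be partitioned into *layers* $W_0,\dots,W_T$, each with at least three points. Write $W_{<t}$ for the union of the layers before $W_t$. For $p,p'\in W_t$, put $\delta(p,p')=\|p-p'\|^2/\Lambda^t$. For $p\in W_t$ and $q\in W_{<t}$, let $h(p,q)$ be the level of the edge $pq$ in stage $t$.

**Definition 3.** *The set is a* tower *if for every $t$ and $p\in W_t$,*

- (T1) $\delta(p,p')\in[2.99,3.01]$ *for $p'\in W_t\setminus\{p\}$;*
- (T2) $h(p,q)\in[-0.01,0.04]$ *for $q\in W_{t-1}$;*
- (T3) $h(p,q)>0.9$ *for $q\in W_{<t-1}$.*

*It is an* exact tower *if the values in (T1) lie in $[2.995,3]$, those in (T3) equal $1$, and there are* parent maps *$\pi:W_t\to W_{t-1}$ with*
$$h(p,q)=\delta(\pi p,q)/100\qquad\text{for all }p\in W_t,\ q\in W_{t-1}.$$

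In a tower, induction and the triangle inequality give
$$1.99\Lambda^t\le\|p-q\|^2\le2.1\Lambda^t\quad(p\in W_t,\ q\in W_{<t}),\qquad \operatorname{diam}(W_{<t})^2\le4\Lambda^{t-1}.\tag{4}$$

To study stage $t\ge1$, we contract the earlier layers. More generally, let $Q$ be any finite set and let $O\subset Q$ be nonempty with $\operatorname{diam}(O)^2\le4\Lambda^{t-1}$. Write $\mathcal C_v=\mathcal C_v(Q)$. Let $G_v$ be the simple graph obtained from the 1-skeleton of $\mathcal C_v$ by identifying $O$ to one vertex $o$. For $p\notin O$, the *link* $L_p(v)$ is the graph whose vertices are the $q\in O$ with $pq\in\mathcal C_v$ and whose edges are the $qq'$ with $pqq'\in\mathcal C_v$. We set $\tilde H_0(\emptyset)=0$.

Part (a) of the next lemma is a variant of the snapping argument of Edelsbrunner, Kahle, and Kanazawa [8].

**Lemma 4.** *Let $a\ge\Lambda^t$.*

(a) *If $b\ge a+2\Lambda^{t-1}$, there is a linear map $\psi:H_1(G_a)\to H_1(\mathcal C_b)$ such that, for all $v\in[\Lambda^t,a]$, the image of $H_1(\mathcal C_v)$ in $H_1(\mathcal C_b)$ is $\psi(H_1(G_v))$.*

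(b) *If $G_a$ is a forest, then $H_1(\mathcal C_v)\cong\bigoplus_{p\notin O}\tilde H_0(L_p(v))$, naturally in $v\in[\Lambda^t,a]$.*

*Proof.* For $v\ge\Lambda^t$, the set $O$ is a simplex of $\mathcal C_v$, so we may compute $H_1$ relative to this simplex. Contraction maps the relative 1-cycles onto $H_1(G_v)$. Its kernel $Z_v$ is spanned by the differences $pq-pq'$, where $q,q'$ are vertices of $L_p(v)$.

Such a difference is the relative boundary of the triangle $pqq'$. For $v\le a$, this triangle has time at most $R(a,a,4\Lambda^{t-1})\le a+2\Lambda^{t-1}$. So the map from relative cycles to $H_1(\mathcal C_b)$ vanishes on $Z_a$, which proves (a).

If $G_a$ is a forest, then all relative cycles lie in $Z_v$. No triangle of $\mathcal C_v$ has two or more vertices outside $O$, because it would give a cycle in $G_v$. The relative boundaries are therefore spanned by the differences $pq-pq'$ for edges $qq'$ of $L_p(v)$. This proves (b). □

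**Lemma 5.** *The degree 1 barcode of a tower consists of the following bars.*

- *In stage 0, there are $\binom{|W_0|-1}2$ bars. They are born at times of edges in $W_0$ and die in $[3.9,4.1]$.*
- *In stage $t\ge1$, each $p\in W_t$ contributes the bars of $\tilde H_0(L_p)$, where $O=W_{<t}$. Among them is one* early bar *for each $q\in W_{t-1}$ except one nearest to $p$. It is born at level $h(p,q)$ and dies at a level in $(0.7,0.8)$. All the other bars of $\tilde H_0(L_p)$ are born at levels $h(p,q)$ with $q\in W_{<t-1}$ and die by time $2.2\Lambda^t$.*
- *In stage $t\ge1$, each pair $\{p,p'\}\subset W_t$ contributes one* pair bar. *It is born at time $\|p-p'\|^2$ and dies at the first time of a triangle $pp'q$ with $q\in W_{<t}$. This time lies in $[3.18\Lambda^t,3.3\Lambda^t]$.*

*Proof.* During stage $t$, the points of later layers are isolated. At both ends of the stage, the complex is a simplex together with isolated points. So the stages can be treated separately. In stage 0, all edges of $W_0$ appear by time $3.01$ and all its triangles appear in $[3.9,4.1]$.

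Let $t\ge1$. The graph $G_{2.9\Lambda^t}$ is a star together with isolated vertices, so Lemma 4(b) applies until that time. The points of $W_{t-1}$ enter $L_p$ by level $0.04$. The edges between them enter at levels in $(0.7,0.8)$ by Lemma 2(b). All other vertices enter after level $0.9$. By (4), the link is the complete graph on $O$ at time $2.2\Lambda^t$. This gives the second item.

From then on, $Z_v$ consists of boundaries, so $H_1(\mathcal C_v)$ is a quotient of $H_1(G_v)$. The latter has a basis of cycles $opp'$, one for each edge $pp'$ present in $W_t$. A triangle $pp'q$ kills exactly the corresponding basis element. By (4), its time divided by $\Lambda^t$ lies between $R(1.99,1.99,2.99)>3.18$ and $R(2.1,2.1,3.01)<3.3$. Triangles inside $W_t$ appear only after time $3.9\Lambda^t$, when $H_1$ is already zero. □

### 3.2 Recognizing a Tower from Its Barcodes

In this subsection, $P$ is an exact tower with layers $V_0,\dots,V_T$. Put $n_t=|V_t|$ and $N_t=1+\sum_{s>t}n_s$. Then $\beta_0^P(v)=N_t$ for $3\Lambda^t\le v<2\Lambda^{t+1}$.

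We use an elementary extremal fact. *If the number of vertices of a simple graph exceeds its number of components by at most $r$, where $r\ge2$, then its first Betti number is at most $\binom r2$. Equality holds only for a clique on $r+1$ vertices together with isolated vertices.* Indeed, a component with $r_i+1$ vertices contributes at most $\binom{r_i}2$, and $\sum r_i\le r$.

**Theorem 6.** *Every finite set $Q$ that is $\varepsilon$-close to $P$ is a tower with layers of sizes $n_0,\dots,n_T$.*

*Proof.* We find the layers by induction.

By (3) and Lemma 5, the 1-skeleton of $\mathcal C_{3.01}(Q)$ has at least $N_0=|Q|-(n_0-1)$ components, and its first Betti number is at least
$$\beta_1^Q(3.01,3.1)\ge\beta_1^P(3,3.15)=\binom{n_0-1}2.$$
It is therefore a clique on $n_0$ vertices together with isolated vertices. Let $W_0$ be this clique. Since $P$ has no edges before time $2.995$, the set $Q$ has none at time $2.99$. So $W_0$ satisfies (T1).

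Now let $1\le t\le T$, and suppose that $W_0,\dots,W_{t-1}\subset Q$ form a tower with the required sizes. Put $O=W_{<t}$ and $\ell=\Lambda^t$, and form $G_v$ and $L_p(v)$ in $Q$.

*Step 1: the pair bars force a clique.* The graph $G_{3.01\ell}$ has $N_{t-1}=N_t+n_t$ vertices, and by (3) it has at least $N_t$ components. Apply Lemma 4(a) with $a=3.01\ell$ and $b=3.1\ell$. Then
$$\operatorname{rank}\psi=\beta_1^Q(a,b)\ge\beta_1^P(3\ell,3.15\ell)=\binom{n_t}2.$$
So $G_{3.01\ell}$ is a clique on $n_t+1$ vertices together with isolated vertices, and $\psi$ is injective. Moreover,
$$\beta_1^Q(2.99\ell,3.1\ell)\le\beta_1^P(2.992\ell,3.05\ell)=0.$$
By injectivity, $G_{2.99\ell}$ is a forest. Hence Lemma 4(b) applies to $Q$ on $[\ell,2.99\ell]$. Finally, (3) shows that $Q$ has at least $N_{t-1}$ components at level $-0.01$, so the contracted graph has no edges at that level.

*Step 2: the early bars attach the clique to $W_{t-1}$.* The set $P$ has $n_t(n_{t-1}-1)$ degree 1 bars born by level $0.03$ and alive at level $0.7$. Let $r_p$ be the rank of the map on $\tilde H_0(L_p)$ from level $0.04$ to level $0.6$. By (3),
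$$\sum_{p\notin O}r_p\ge n_t(n_{t-1}-1).$$
At most $n_t$ terms are nonzero, because $o$ has at most $n_t$ neighbors.

Suppose that $L_p$ contains a point $q\in W_{<t-1}$ at level $0.04$. By (4), $q$ is within squared distance $2.1\Lambda^{t-1}$ of every point of $O$. By Lemma 2(a), all vertices present at level $0.04$ are joined to $q$ at level $0.6$, so $r_p=0$. If $L_p$ contains no such point, then $r_p\le n_{t-1}-1$, with equality only if all of $W_{t-1}$ is present at level $0.04$.

Hence there are exactly $n_t$ points $p$ whose link at level $0.04$ has vertex set $W_{t-1}$. Let $W_t$ be the set of these points. Together with the last sentence of Step 1, this gives (T2). The clique of Step 1 must be $W_t\cup\{o\}$. The forest $G_{2.99\ell}$ contains all edges from $o$ to $W_t$, so it has no edge inside $W_t$. This gives (T1).

*Step 3: there are no short edges to older layers.* Suppose that for some $p\in W_t$, the number $B=\min_{q\in W_{<t-1}}h(p,q)$ is at most $0.9$. By Step 2, $B>0.04$. By (4) and Lemma 2(c), no edge of $L_p$ joins $W_{<t-1}$ to $W_{t-1}$ at level $B+0.1$. Thus $\tilde H_0(L_p)$ has a bar born at level $B$ and alive at level $B+0.1$.

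The corresponding bar of $Q$ must be matched to a bar of $P$ born at level $B+O(\varepsilon)$. But $P$ has no births at levels in $(0.03,1)$. This contradiction proves (T3).

Since $|Q|=|P|$, the layers exhaust $Q$. □

The next theorem says that a pair bar records two distances, one between the two points and one between their parents.

**Theorem 7.** *There is an absolute constant $C_0$ with the following property. Let $Q$ be $\varepsilon$-close to $P$, with layers $W_t$ as in Theorem 6. For $t\ge1$ and $p\in W_t$, let $\pi p$ be a point of $W_{t-1}$ nearest to $p$. Then for each $t\ge1$ there is a bijection $\{p,p'\}\mapsto\{u,u'\}$ from the pairs in $W_t$ to the pairs in $V_t$ such that*
$$|\delta(p,p')-\delta(u,u')|\le C_0\varepsilon\qquad\text{and}\qquad|\delta(\pi p,\pi p')-\delta(\pi u,\pi u')|\le C_0\varepsilon.$$

*Proof.* At a level $s\in[-0.01,0.01]$ of stage $t$, the set $Q$ has $N_t+|\{p\in W_t:h(p,\pi p)>s\}|$ components. The count for $P$ drops from $N_t+n_t$ to $N_t$ at level 0. By (3), $h(p,\pi p)=O(\varepsilon)$ for every $p\in W_t$. In particular, $|h(p,\pi p)|\le0.001$.

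Each early bar of $Q$ is long enough to be matched, and its partner must be an early bar of $P$ in the same stage. Comparing births gives $h(p,q)\in[0.029,0.031]$ for $q\in W_{t-1}\setminus\{\pi p\}$. By Lemma 2(d), the edges of $L_p$ from $\pi p$ to the rest of $W_{t-1}$ precede all other edges of $L_p$. The early bar of $q$ therefore runs from level $h(p,q)$ to level
$$F\big(h(p,\pi p),\,h(p,q),\,\delta(\pi p,q)\big).$$

For the same reason, its partner in $P$ runs from level $D/100$ to level $F(0,D/100,D)$, for some $D\in[2.995,3]$. The births give $h(p,q)=D/100+O(\varepsilon)$. The deaths and Lemma 2(b) then give $\delta(\pi p,q)=D+O(\varepsilon)$. Thus
$$h(p,q)=\delta(\pi p,q)/100+O(\varepsilon)\qquad\text{for all }p\in W_t,\ q\in W_{t-1}.\tag{5}$$
This includes the case $q=\pi p$.

Now consider the triangles $pp'q$ with $p,p'\in W_t$ and $q\in W_{<t}$. If $q\notin\{\pi p,\pi p'\}$, then both edges at $q$ have level at least $0.029$. By Lemma 2(e), the first of these triangles has $q\in\{\pi p,\pi p'\}$. By (5), the pair bar of $\{p,p'\}$ is born at time $\Lambda^t\delta(p,p')$ and dies at time
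$$\Lambda^t\Big(R\Big(2,\ 2+\frac{\delta(\pi p,\pi p')}{100\Lambda},\ \delta(p,p')\Big)+O(\varepsilon)\Big).$$
The same formula holds in $P$ with no error term.

By Lemma 5, the pair bars of stage $t$ must all be matched, and can be matched only with one another. This defines the bijection. Comparing births gives the first inequality. Comparing deaths and using Lemma 2(f) gives the second. No estimate from another stage was used, so $C_0$ does not depend on $t$. □

### 3.3 Encoding a Configuration in a Tower

We first give a criterion for an exact tower to exist. For a matrix $K$ indexed by $V_{t-1}$, let $\pi^*K$ be the matrix indexed by $V_t$ with entries $K(\pi p,\pi p')$. We write $\preceq$ for the positive semidefinite order.

**Lemma 8.** *Let $V_0,\dots,V_T$ be finite sets of size at least three, with maps $\pi:V_t\to V_{t-1}$. On each $V_t$, let $\delta$ be a symmetric function that is zero on the diagonal and lies in $[2.995,3]$ elsewhere. Put $K_t(p,p')=3-\delta(p,p')$. If $K_t\succeq0$ for all $t$ and $\pi^*K_{t-1}\preceq\Lambda K_t$ for all $t\ge1$, then some exact tower realizes these data.*

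*Proof.* We claim that there are vectors $y_p$ with
$$y_p^\top y_{p'}=\tfrac12\Lambda^tK_t(p,p'),\qquad y_p^\top y_q=\tfrac1{200}\Lambda^{t-1}K_{t-1}(\pi p,q)$$
for $p,p'\in V_t$ and $q\in V_{t-1}$, and with all other inner products zero.

To see this, take coefficient vectors $\xi_t\in\mathbb R^{V_t}$ and put $e_t=\Lambda^t\xi_t^\top K_t\xi_t$. The Cauchy–Schwarz inequality for $K_{t-1}$ and the hypothesis give
$$\Lambda^{t-1}\Big|\sum_{p,q}\xi_t(p)K_{t-1}(\pi p,q)\xi_{t-1}(q)\Big|\le\sqrt{e_te_{t-1}}.$$
The quadratic form of the proposed Gram matrix is therefore at least $\frac12\sum e_t-\frac1{100}\sum\sqrt{e_te_{t-1}}\ge0$, which proves the claim.

In an orthogonal space, choose vectors $c_t$ with $\|c_t\|^2=\Lambda^t/2+\Lambda^{t-1}$ and
$$2c_t^\top c_s=\begin{cases}2.97\Lambda^s+\Lambda^{s-1}&\text{if }s=t-1,\\ 2\Lambda^s+\Lambda^{s-1}&\text{if }s<t-1.\end{cases}$$
These exist by diagonal dominance. After entry $(s,t)$ is divided by $\Lambda^{(s+t)/2}$, the diagonal entries exceed $1/2$, and the other entries in each row sum to at most $4/(\sqrt\Lambda-1)$.

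Place $p\in V_t$ at $c_t+y_p$, a vector of squared norm $2\Lambda^t+\Lambda^{t-1}$. Expanding the squared distances gives $\Lambda^t\delta(p,p')$ within $V_t$, level $\delta(\pi p,q)/100$ for $q\in V_{t-1}$, and level 1 for all earlier points. □

**Theorem 9.** *There are absolute constants $C,\varepsilon_0>0$ with the following property. Let $m\ge3$, let $x_1,\dots,x_m$ be vectors of norm at most 1, and let $0<\varepsilon\le\varepsilon_0$. There is an exact tower $P$ with at most $3m^4$ points such that every finite set $Q$ that is $\varepsilon$-close to $P$ contains points $q_1,\dots,q_m$ with*
$$\Big|\,\|q_i-q_j\|^2-3+\frac{1+x_i^\top x_j}{4000}\Big|\le C\varepsilon\qquad\text{for all }i\ne j.$$

*Proof.* Put $\eta=1/2000$ and $\tau=3C_0\varepsilon/\eta$. We may assume $\tau\le1/2$. The *label* of two distinct points in one layer is $(3-\delta(p,p'))/\eta$.

Let $g(i,j)=(1+x_i^\top x_j)/2$ for $i\ne j$, and let $g(i,i)=1$. This matrix is positive semidefinite, with entries in $[0,1]$. Let $\hat g(i,j)$ be $g(i,j)$ rounded down to a multiple of $\tau$.

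*The construction.* Let $U=\{(i,j):1\le i\le m,\ 1\le j\le m+i\}$, and call $i$ the *row* of $(i,j)$. The rows have different sizes, which will let us identify them. For $u,u'\in U$ in rows $i,i'$, define
$$\chi(u,u')=\begin{cases}5&\text{if }u=u',\\ 4&\text{if }u\ne u'\text{ and }i=i',\\ 2+\hat g(i,i')&\text{if }i\ne i',\ u=(i,i'),\ u'=(i',i),\\ g(i,i')&\text{otherwise.}\end{cases}$$

Let $V_0=\{1,\dots,m\}$, with labels $g$. Let $V_1=U$, with labels $\chi$ and parent map $\pi(i,j)=i$. Then, for each pair $i<j$ in turn, append three layers.

- $X_{ij}$ is a copy of $U$ with labels $\chi$, except that the label of $\{(i,j),(j,i)\}$ is raised by 6. We call this pair *marked*.
- $Y_{ij}$ is a copy of $X_{ij}$ with a second copy of the point $(i,j)$.
- $Z_{ij}$ is a copy of $X_{ij}$ with a second copy of the point $(j,i)$.

A second copy has the same labels to all other points as the first copy, and the two copies have label 5 with each other. For $t\ge2$, the parent of a copy of $u\in U$ is the first copy of $u$ in the preceding layer.

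Since $|U|=(3m^2+m)/2$, the number of points is
$$m+|U|+\binom m2(3|U|+2)\le3m^4.$$
All labels lie in $[0,9]$, so $\delta\in[2.995,3]$ off the diagonal.

*Realization.* For $p,p'\in V_t$ in rows $i,i'$, let $S_t(p,p')=g(i,i')+3\cdot\mathbf 1_{i=i'}$. In $V_0$, the row of $i$ is $i$ itself. Then $S_t\succeq0$ and $\pi^*S_{t-1}=S_t$. We have $K_0=\eta g+(3-\eta)I$, so $0\preceq K_0\preceq S_0$.

For $t\ge1$, we have $K_t=\eta S_t+(3-4\eta)I+\eta E_t$, where $E_t$ is symmetric and each point is involved in at most two nonzero entries of its row of $E_t$, both in $[0,8]$. Thus $\|E_t\|\le16$ and
$$\eta S_t+2I\preceq K_t\preceq\eta S_t+4I.$$
It follows that $\pi^*K_0\preceq S_1\preceq2000K_1$. For $t\ge2$, the fibers of $\pi$ have at most two points, so $\pi^*K_{t-1}\preceq\eta S_t+8I\preceq4K_t$. Lemma 8 now provides $P$.

*Colors.* Let $Q$ be $\varepsilon$-close to $P$, with the layers and parent maps of Theorems 6 and 7. Group the possible labels of $P$ into *colors* as follows.

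- The whole interval $[0,1]$ is one color.
- The values 4 and 5 are the colors *sibling* and *twin*.
- For each multiple $y$ of $\tau$ in $[0,1]$, the value $2+y$ is a color, and $8+y$ is another color, its marked version.

Distinct colors are at least $\tau$ apart. By Theorem 7, every label in $W_t$ with $t\ge1$ is within $\tau/3$ of a unique color, and we give the pair that color. We also give each degenerate pair $(p,p)$ the color twin, but we do not count degenerate pairs.

Under the bijection of Theorem 7, $\pi p=\pi p'$ if and only if $\pi u=\pi u'$, because $\delta$ takes no values in $(0,2.99)$. So the following properties pass from $P$ to $Q$.

1. For $t\ge1$, each color occurs equally often in $W_t$ and $V_t$.
2. For $t\ge2$, a pair has the same color as its pair of parents if marks are ignored. In layers of type $Y$ or $Z$, this holds with marks included.
3. Two distinct points of $W_1$ are siblings if and only if they have the same parent.
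4. If a pair in $W_1$ has color $2+y$, then the label of its parents is within $2\tau$ of $y$.

*Decoding.* Let $\varphi:W_t\to W_1$ be the composite of the parent maps. By property 2, it preserves colors up to marks. No two distinct points of $W_1$ are twins. Hence two points of $W_t$ are twins exactly when they have the same image under $\varphi$.

Fix $i<j$, and let $X,Y,Z$ be the layers of $Q$ corresponding to $X_{ij},Y_{ij},Z_{ij}$. The layer $X$ has no twin pairs and $|X|=|W_1|$, so $\varphi:X\to W_1$ is a bijection. There is exactly one marked pair $e$ in $X$, and $\varphi(e)$ has color $2+\hat g(i,j)$.

The map $\pi:Y\to X$ preserves colors. Since $Y$ has exactly one twin pair and $|Y|=|X|+1$, this map is onto and exactly one point $z\in X$ has two preimages. For any color other than twin, its count in $Y$ minus its count in $X$ is therefore the number of pairs of that color in $X$ that contain $z$.

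By property 1, this difference is 1 for the marked color and $m+i-1$ for the color sibling. So $z\in e$, and by property 3 the parent of $\varphi(z)$ has exactly $m+i$ children. The same argument applied to $\pi\circ\pi:Z\to X$ gives a point $z'\in e$ such that the parent of $\varphi(z')$ has exactly $m+j$ children. In particular, $e=\{z,z'\}$.

As $i$ and $j$ vary, every number $m+1,\dots,2m$ occurs as a number of children. Since $|W_0|=m$, there is for each $i$ a unique point $q_i\in W_0$ with $m+i$ children. The parents of $\varphi(e)$ are thus $q_i$ and $q_j$. By property 4, their label is within $3\tau$ of $g(i,j)$. Multiplying by $\eta$ proves the theorem with $C=9C_0$. □

**Remark 10.** The configuration itself can also be recovered inside the convex hull of $Q$. Apply Theorem 9 with each $x_i$ repeated $\lceil1/\varepsilon\rceil$ times, and let $\bar q_i$ be the centroid of the corresponding points of $Q$. Expanding $\|\bar q_i-\bar q_j\|^2$ in pairwise squared distances gives $\|x_i-x_j\|^2/8000+O(\varepsilon)$.

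### 3.4 Lower Bounds on the Dimension

**Theorem 11.** *There are absolute constants $c,\varepsilon_0>0$ such that, whenever $n^{-1/9}\le\varepsilon\le\varepsilon_0$, there is a Euclidean set $P$ of at most $n$ points with the following property. If $Q\subset\mathbb R^d$ is a finite unweighted set and the barcodes of $\mathrm d_Q$ in degrees 0 and 1 are $(1+\varepsilon)$-approximations to those of $\mathrm d_P$, then $d\ge c\log n/\varepsilon^2$.*

*Proof.* Let $m=\lfloor(n/3)^{1/4}\rfloor$. Since $n\ge\varepsilon_0^{-9}$ is large and $0.49/4>1/9$, we have $\varepsilon\ge m^{-0.49}$ and $\log m/\varepsilon^2\le m$.

Suppose that for all $x_1,\dots,x_m$ in the unit ball of $\mathbb R^m$, the tower of Theorem 9 has an $\varepsilon$-close set in $\mathbb R^d$. It suffices to show that $d=\Omega(\log m/\varepsilon^2)$. Put $d'=\max\{d,\lceil\log m\rceil\}$ and $\theta=\varepsilon^2d'/\log m$. We claim that $\theta$ is bounded below by a positive constant, and we may assume $\theta\le1$.

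Given the $x_i$, take the points $q_i$ of Theorem 9. The points $(q_i-q_1)/2$ lie in the unit ball of $\mathbb R^{d'}$. A sketch of them with error $\varepsilon$ determines every $x_i^\top x_j$ with $i\ne j$ up to $O(\varepsilon)$. Another $O(m\log m)$ bits record the numbers $\|x_i\|^2$ up to $\varepsilon$. Hence, for an absolute constant $C_1\ge1$,
$$f(m,m,C_1\varepsilon)\le f(m,d',\varepsilon)+O(m\log m).$$
Apply Theorem 1 to both sides and divide by $m\log m/\varepsilon^2$. This gives
$$1=O\big(\theta\log(2+1/\theta)+\varepsilon^2\big),$$
which proves the claim when $\varepsilon_0$ is small. Then $d'=\Omega(\log m/\varepsilon^2)$ exceeds $\lceil\log m\rceil$, so $d=d'$. □

**Theorem 12.** *Let $k\ge1$ and $(n/k)^{-1/9}\le\varepsilon\le\varepsilon_0/2$. There is an unweighted set $P$ of at most $n$ points with the following property. Let $Q$ be a family of at most $|P|$ weighted points in $\mathbb R^d$, with repetitions allowed. If the barcodes of $\mathrm d_Q^k$ in degrees 0 and 1 are $(1+\varepsilon)$-approximations to those of $\mathrm d_P^k$, then $d=\Omega(\log(n/k)/\varepsilon^2)$.*

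*Proof.* Let $P^\circ$ be the tower given by the proof of Theorem 11 for $\lfloor n/k\rfloor$ and $2\varepsilon$, and let $N=|P^\circ|$. Its points are more than $1.7$ apart. Let $\rho>0$ be sufficiently small in terms of $\varepsilon$. Form $P$ by replacing each point of $P^\circ$ with $k$ distinct points within distance $\rho$ of it. Then $|\mathrm d_P^k-\mathrm d_{P^\circ}|\le\rho$ everywhere.

We now measure bars by radius. By stability [7], $\mathrm d_P^k$ has $N$ degree 0 bars born by $\rho$ and alive at $0.7$. So $\mathrm d_Q^k$ has at least $N$ such bars born by $2\rho$ and alive at $1/2$. Choose points $u_1,\dots,u_N$ with $\mathrm d_Q^k(u_i)\le2\rho$ in distinct components of the sublevel set at $1/2$. The function $\mathrm d_Q^k$ is 1-Lipschitz, so these points are more than $1/2$ apart.

Each $u_i$ has $k$ points of $Q$ within weighted distance $2\rho$. These groups are disjoint, and they exhaust $Q$ because $|Q|\le kN$. The weighted distance from $x$ to $q$ is the Euclidean distance from $(x,0)$ to $(q,w(q))$. The triangle inequality therefore gives $|\mathrm d_Q^k-\mathrm d_{Q^\circ}|\le2\rho$, where $Q^\circ=\{u_1,\dots,u_N\}$.

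Compose the given matching with the two matchings provided by stability. We obtain a matching between the barcodes of $P^\circ$ and $Q^\circ$ that meets the conditions for a $(1+\varepsilon)$-approximation up to additive errors $O(\rho)$. Every nonzero endpoint in these barcodes exceeds $1/4$. So for small $\rho$, the set $Q^\circ\subset\mathbb R^d$ is $2\varepsilon$-close to $P^\circ$, and Theorem 11 applies. □

## 4 Discussion

Together with Sheehy's upper bound [14, Corollary 3 and Theorem 6], Theorem 11 shows that the optimal dimension for $(1+\varepsilon)$-approximating the barcodes of $n$ points by those of another unweighted set is $\Theta(\log n/\varepsilon^2)$ when $n^{-1/9}\le\varepsilon\le\varepsilon_0$. In the worst case, degrees 0 and 1 cost as many dimensions as all degrees together, and as many as all pairwise distances. Our bounds do not cover representations that both add points and give them weights.

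**The need for many scales.** Let $\Delta$ be the spread of $P$, the ratio of its largest to its smallest distance. Our towers have spread $2^{\Theta(m^2)}$. No construction of the same size with polynomial spread has the property in Theorem 9.

To see this, let $m^{-0.49}\le\varepsilon\le\varepsilon_0$ and round all endpoints of bars to powers of $1+\varepsilon$. Since $P$ is close to itself, it contains a distance near $\sqrt3$, so there are $O(\log(2\Delta)/\varepsilon)$ possible rounded values. The multiplicities in degrees 0 and 1 can then be recorded in $O(\varepsilon^{-2}\log^2(2\Delta)\log m)$ bits. From this record, a decoder can choose a canonical set that is $\varepsilon$-close to $P$, and $O(m\log m)$ more bits identify the points $q_i$ in it and give the norms $\|x_i\|$. This is a sketch of the $x_i$, so Theorem 1 forces $\log\Delta=\Omega(\sqrt m)$.

**Open Problems.** The preceding argument concerns Theorem 9 only. We do not know whether Theorem 11 holds for sets of polynomial spread.

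For $n^{-1/2}\le\varepsilon<n^{-1/9}$, the simplex gives a lower bound of $\Omega(1/\varepsilon^2)$, while Jain's theorem [9] and (1) give an upper bound of $O(\log(2+\varepsilon^2n)/\varepsilon^2)$. Our exponent comes from the $O(m^4)$ points in Theorem 9, and we have not optimized it. It is open whether barcodes are as costly as distances throughout this range.

Finally, Theorem 12 has $\log(n/k)$ where the upper bound has $\log n$. The two have the same order for $k\le n^{0.99}$. The optimal dimension for $k$ close to $n$ remains to be determined.
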